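# The Query Complexity of Verifying Proportionality in Temporal Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a temporal election, $n$ voters cast approval ballots over $m$ candidates in each of $\ell$ rounds. We ask how many ballots must be read to distinguish a proportional outcome from one that violates proportionality by a factor of $1+\varepsilon$. For large $\ell$, $n\ge C\ell^2$ (with $C$ an absolute constant) and $\varepsilon\le 1/128$, the answer is
$$\Theta\big(\min\{n\ell,\ \ell^3\log m/\varepsilon^2\}\big).$$
This holds for JR, PJR and EJR when $m\ge2$ and ballots may be empty, and for their weak variants when $m\ge3$. The lower bound is unconditional and applies to adaptive randomized verifiers with unlimited computing power. In large electorates, the number of voters to be consulted is therefore quadratic in the number of rounds, whereas in multiwinner voting a number linear in the committee size suffices. We also show that nearly linearly many voters suffice in monotonic elections, and determine the axioms for which this is true with two candidates.

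## 1 Introduction

Suppose that a city funds one neighborhood project every week, after asking its residents which of that week's proposals they approve. The council has the final word, but has promised to treat all groups of residents proportionally. Some years later, an auditor is asked whether the promise was kept. The ballots are archived under pseudonyms, and retrieving each one takes effort. The auditor may overlook borderline violations, and may choose each ballot after seeing the earlier ones. How much of the archive does she need?

The promise can be formalized by *justified representation* (JR) and its proportional and extended versions, PJR and EJR. These axioms come from multiwinner voting (Aziz et al. 2017; Sánchez-Fernández et al. 2017). Bulteau et al. (2021) and Chandak, Goel, and Peters (2024) carried them over to sequences of decisions. There, each axiom also has a *weak* variant, which protects only groups that agree in every round.

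Elkind, Obraztsova, Peters, and Teh (2025) proved that all six temporal axioms are coNP-complete to verify, and concluded that verification is harder in temporal elections than in multiwinner ones. This separation assumes $\mathrm{P}\ne\mathrm{NP}$. It also concerns JR alone, since PJR and EJR are coNP-complete in both settings (Aziz et al. 2017, 2018). By counting ballots instead of computation steps, we obtain a separation that is unconditional, covers all six axioms, and comes with a tight bound.

### 1.1 Our Contributions

We consider verifiers that must accept a proportional outcome, and must reject if some underrepresented group is $1+\varepsilon$ times as large as is needed for a violation. Assume that $\ell$ is large, $n\ge C\ell^2$ and $\varepsilon\le1/128$, and let
$$\mu=\min\{n,\ \ell^2\log m/\varepsilon^2\}.$$
Our main result is that a verifier must read $\Omega(\ell\mu)$ ballots, and hence consult $\Omega(\mu)$ voters. We prove this for the weak axioms when $m\ge3$, even with non-empty ballots (Theorem 3.3). We prove it for JR, PJR and EJR when $m\ge2$ and ballots may be empty (Theorem 3.5).

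Conversely, it suffices to read all ballots of $O(\mu)$ voters chosen in advance (Theorem 4.2). Thus adaptivity saves at most a constant factor. Moreover, for $C\ell^2\le n\le \ell^2\log m/\varepsilon^2$, a constant fraction of the whole archive must be read. In contrast, $O(k\log m/\varepsilon^2)$ voters suffice for a committee of size $k$ (Remark 4.3).

We then examine the restricted domains of Elkind et al. The table gives the number of voters needed when $n\ge C\ell^2\log m/\varepsilon^2$, up to constants and with the factor $1/\varepsilon^2$ omitted.

| Elections | w-JR | w-PJR, w-EJR | JR | PJR | EJR |
|---|---|---|---|---|---|
| $m\ge3$ | $\ell^2\log m$ | $\ell^2\log m$ | $\ell^2\log m$ | $\ell^2\log m$ | $\ell^2\log m$ |
| $m\ge3$, non-empty ballots | $\ell^2\log m$ | $\ell^2\log m$ | $\ell^2\log m$ † | $\ell^2\log m$ † | $\ell^2\log m$ † |
| $m=2$ | $\ell$ | $\tilde\ell$ | $\ell^2$ | $\ell^2$ | $\ell^2$ |
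| $m=2$, non-empty ballots | $\ell$ | $\tilde\ell$ | $\ell$ | $\tilde\ell$ | $\ell^2$ † |
| monotonic | $\tilde\ell$ | $\tilde\ell$ | $\tilde\ell$ | $\tilde\ell$ | $\tilde\ell$ |

Here $\tilde\ell$ means between $\Omega(\ell)$ and $O(\ell\log(m\ell))$. Lower bounds marked † are proved for $\ell$ divisible by 16.

### 1.2 Related Work

The closest work is that of Elkind et al. (2025). Later papers introduced stronger temporal axioms that can be checked in polynomial time, namely EJR+ (Phillips et al. 2025) and FJR+ (Teh 2026). All of these results concern running time when the entire profile is available. We know of no earlier bounds on the number of ballots needed for temporal verification.

In multiwinner voting, limited access to preferences has been studied for the task of *finding* a committee. Halpern et al. (2023) query voters about subsets of candidates. Kehne (2026) finds proportional committees from $\tilde O(k^4\log m)$ sampled ballots, and Connor (2026) learns them from reported violations.

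Our question is in the spirit of property testing (Goldreich, Goldwasser, and Ron 1998), and we borrow several ideas. Random parity constraints yield testing lower bounds in the work of Bogdanov, Obata, and Trevisan (2002). Feige (2002) relates parity constraints to conjunctions and bicliques, and our elections encode constraints in a similar way. Bounding the second moment of a likelihood ratio is standard (see, e.g., Paninski 2008). To handle adaptivity, we track Fourier coefficients level by level as constraints arrive, an idea used for streaming algorithms by Kapralov and Krachun (2019). Our version uses squared coefficients with weights that decay over time, which gives the tight dependence on both $\varepsilon$ and $m$. Our upper bounds are routine applications of Chernoff bounds.

## 2 Preliminaries

A *temporal election* has a set $N$ of $n$ voters, a set $P$ of $m\ge2$ candidates, and $\ell$ rounds. The *ballot* $s_{i,t}\subseteq P$ lists the candidates approved by voter $i$ in round $t$. For an *outcome* $\mathbf o\in P^\ell$, voter $i$ is *satisfied* in round $t$ if $o_t\in s_{i,t}$, and $\mathit{sat}_i(\mathbf o)$ counts these rounds. A non-empty group $S\subseteq N$ *agrees* in round $t$ if $\bigcap_{i\in S}s_{i,t}\neq\varnothing$. We write $\beta(S)$ for the number of rounds in which $S$ agrees.

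Each axiom X measures the representation $r_X(S)$ of a group:

- For EJR and w-EJR, it is $\max_{i\in S}\mathit{sat}_i(\mathbf o)$.
- For PJR and w-PJR, it is the number of rounds in which some member of $S$ is satisfied.
- For JR and w-JR, it is $0$ if no member of $S$ is ever satisfied, and $\infty$ otherwise.

All groups are *eligible* for JR, PJR and EJR. For the weak axioms, only groups with $\beta(S)=\ell$ are eligible. The outcome *provides* X if $r_X(S)\ge\lfloor\beta(S)|S|/n\rfloor$ for every eligible $S$.

**Definition 2.1.** The *load* of a group $S$ is $\beta(S)|S|/(r_X(S)+1)$. The *violation ratio* $\rho_X$ is the largest load of an eligible group divided by $n$, or $0$ if there is no such group.

Thus $\mathbf o$ provides X if and only if $\rho_X<1$.

**Definition 2.2.** An *$\varepsilon$-verifier* for X is a randomized algorithm that is given $N$, $P$, $\ell$ and $\mathbf o$, and reads ballots one at a time, choosing them adaptively. With probability at least $2/3$, it accepts if $\rho_X<1$ and rejects if $\rho_X\ge1+\varepsilon$. It *polls* a voter if it reads at least one of her ballots.

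We count ballots and polled voters in the worst case, and place no limit on running time. Our main lower bounds assume
$$\ell\ge\ell_0,\qquad n\ge C\ell^2,\qquad 0<\varepsilon\le1/128,\tag{$*$}$$
where $\ell_0$ and $C$ are sufficiently large absolute constants. All constants hidden in asymptotic notation are absolute.

## 3 Hardness Proofs

Our hard elections contain $\Theta(\ell)$ communities, each just short of a violation. In one of them, the voters may be slightly biased towards a secret outcome. Detecting the bias takes about $\ell\log m/\varepsilon^2$ voters of that community. Each voter has only four informative ballots, and finding them takes about $\ell$ queries.

The difficulty is that an adaptive verifier can seek out voters who are informative about rounds of its choice. We first isolate this difficulty in an abstract problem.

### 3.1 A Hidden Parity Problem

Fix an even integer $L$, an integer $b\ge1$ and $\gamma\in(0,1]$. Let $V=\mathbb F_2^b$, and let $B$ be a set of $4L$ *slots*, split into blocks $B_1,\dots,B_4$ of size $L$.

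A *record* consists of a slot $t_j\in B_j$, a vector $a_j\in V\setminus\{0\}$ and a bit $\sigma_j$ for each $j\in[4]$. A *query* names a record and a slot $t$. If $t=t_j$ for some $j$, the query *hits* and returns $(a_j,\sigma_j)$. Otherwise it returns a blank.

Let $D_{\rm null}$ be the uniform distribution on records. For $x\in V^B$, let $D_x$ be the distribution whose density with respect to $D_{\rm null}$ is
$$1+\gamma\,(-1)^{\sum_{j=1}^4(\sigma_j+\langle a_j,x_{t_j}\rangle)}.$$
An algorithm queries an unlimited supply of independent records. In the *null case* they are drawn from $D_{\rm null}$. In the *planted case* a secret $x$ is chosen uniformly, and they are drawn from $D_x$.

**Lemma 3.1.** *There are absolute constants $c>0$ and $L_0$ such that the following holds for $L\ge L_0$. Consider an adaptive randomized algorithm that makes a bounded number of queries, and at most $cL^2b/\gamma^2$ in expectation in the null case. Then*
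$$\Pr_{\rm null}[\text{accept}]-\Pr_{\rm planted}[\text{accept}]\le 1/10.$$

*Proof.* Put $A=45\cdot19^3$, $L_0=2A$ and $c=1/(1600A)$. Let
$$\delta=\frac{A\gamma^2}{L},\qquad R=\Big\lfloor\frac b{2\delta}\Big\rfloor\ge\frac{Lb}{4A\gamma^2}.$$
Probabilities and expectations refer to the null case unless stated otherwise.

**Step 1: Opening records.** We help the algorithm by *opening* a record, that is, revealing it entirely, as soon as a query to it hits or it has received $L/2$ queries. We may assume that no query is repeated and no opened record is queried.

Given the history, the slots $t_j$ of an unopened record are independent, and each is uniform on the unqueried part of its block. Hence every query hits with probability at most $2/L$. An opening without a hit uses up $L/2$ queries. The expected number of openings is therefore at most
$$\frac4L\cdot\frac{cL^2b}{\gamma^2}\le \frac R{100}.$$
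So the algorithm reaches $R$ openings with probability at most $1/100$.

Modify the algorithm to perform exactly $R$ openings: stop it at the $R$-th opening, and let it open fresh records if it halts earlier. The event that the original algorithm accepts after fewer than $R$ openings is determined by the new transcript, in which we include the algorithm's coins. It thus suffices to show that the null and planted transcripts have total variation distance at most $1/100$.

Condition on the history up to a query that triggers an opening, including whether that query hits, but not on the contents about to be revealed. The record being opened then has the following property.

> **(F)** All twelve variables $t_j,a_j,\sigma_j$ are independent. Each $a_j$ and each $\sigma_j$ is uniform. At least three of the $t_j$ are uniform on sets of size at least $L/2$.

**Step 2: The likelihood ratio.** For $z\in V^B$, let $\chi_z(x)=(-1)^{\sum_t\langle z_t,x_t\rangle}$. For $f:V^B\to\mathbb R$, let $\hat f(z)=\mathbb E_x[f(x)\chi_z(x)]$.

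For the $k$-th opened record, let $y_k=(-1)^{\sigma_1+\dots+\sigma_4}$. Let $e_k\in V^B$ have entry $a_j$ in slot $t_j$ for $j\in[4]$, and zeros elsewhere. Define
$$f_k(x)=\prod_{i=1}^k\big(1+\gamma y_i\chi_{e_i}(x)\big).$$
What is known about an unopened record depends only on its four slots, which have the same distribution under $D_x$ and $D_{\rm null}$. Thus the likelihood ratio of the transcript is $f_R(x)$ for a fixed secret $x$, and $\hat f_R(0)$ for a uniform secret. By Cauchy–Schwarz, the total variation distance is at most
$$\tfrac12\sqrt{\mathbb E\big[\hat f_R(0)^2\big]-1}.\tag{1}$$

We have $\hat f_{k+1}(z)=\hat f_k(z)+\gamma y_{k+1}\hat f_k(z+e_{k+1})$. By (F), the sign $y_{k+1}$ is uniform given the history and $e_{k+1}$. Averaging over this sign gives
$$\mathbb E_{y_{k+1}}\big[\hat f_{k+1}(z)^2\big]=\hat f_k(z)^2+\gamma^2\hat f_k(z+e_{k+1})^2.\tag{2}$$

**Step 3: Weights.** Let $|z|$ be the number of slots in which $z$ is non-zero. For $\tau\in[2^{-b},1]$, define
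$$\omega_\tau(z)=\tau^{|z|}\sqrt{|z|!\,/\,L^{|z|}}.$$
We claim that if $e$ comes from a record satisfying (F), then
$$\mathbb E_e[\omega_\tau(z+e)]\le\frac{A|z|}{L}\,\omega_\tau(z)\quad\text{for }z\ne0,\qquad\text{and}\qquad\omega_\tau(e)\le\frac{5\tau}{L^2}.\tag{3}$$
The second bound holds because $|e|=4$.

For the first, let $d=|z|\ge1$ and $\nu=\sqrt{(d+4)/L}$. Since $d\le4L$, we have $\nu\le3$. Add the four non-zero entries of $e$ to $z$ one at a time.

- If $z_{t_j}=0$, the support grows to a size of at most $d+4$. The weight is multiplied by at most $\xi_j:=\nu$.
- If $z_{t_j}=a_j$, the support shrinks from a size of at least $\max\{1,d-3\}\ge(d+4)/8$. The weight is multiplied by at most $\xi_j:=3/(\tau\nu)$.
- Otherwise the weight is unchanged, and we set $\xi_j:=1$.

Thus $\omega_\tau(z+e)\le\omega_\tau(z)\,\xi_1\xi_2\xi_3\xi_4$, and the $\xi_j$ are independent by (F).

For any value of $t_j$ in the support of $z$, the second case has probability $1/(2^b-1)\le2\cdot2^{-b}\le2\tau$. So the conditional mean of $\xi_j$ is at most $1+6/\nu\le9/\nu$. As also $\nu\le9/\nu$, we obtain $\mathbb E\xi_j\le9/\nu$ for every $j$.

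For at least three indices $j$, the slot $t_j$ lies in the support of $z$ with probability at most $2d/L\le2\nu^2$. For these indices, $\mathbb E\xi_j\le\nu+2\nu^2\cdot9/\nu=19\nu$. Hence
$$\mathbb E[\xi_1\xi_2\xi_3\xi_4]\le9\cdot19^3\nu^2=9\cdot19^3\cdot\frac{d+4}L\le\frac{Ad}L,$$
which proves (3).

**Step 4: A potential with decaying weights.** Let $\tau_k=(1+\delta)^{-k}$. For $k\le R$ we have $\tau_k\ge \exp(-b/2)\ge2^{-b}$, so (3) applies. Define
$$\Phi_k=\sum_z\omega_{\tau_k}(z)\,\hat f_k(z)^2.$$
Then $\Phi_0=1$ and $\Phi_R\ge\hat f_R(0)^2$. Condition on the history up to the $(k+1)$-st opening, as in (F). By (2), the conditional expectation of $\Phi_{k+1}$ equals
$$\sum_z\hat f_k(z)^2\Big(\omega_{\tau_{k+1}}(z)+\gamma^2\,\mathbb E_e\big[\omega_{\tau_{k+1}}(z+e)\big]\Big).$$
For $z\ne0$, (3) bounds the expression in parentheses by
$$(1+\delta|z|)\,\omega_{\tau_{k+1}}(z)\le(1+\delta)^{|z|}\,\omega_{\tau_{k+1}}(z)=\omega_{\tau_k}(z).$$
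For $z=0$, the expression is at most $1+5\gamma^2\tau_{k+1}/L^2$. It follows that
$$\mathbb E\Phi_{k+1}\le\big(1+5\gamma^2\tau_{k+1}/L^2\big)\,\mathbb E\Phi_k.$$
Since $\sum_{k\ge1}\tau_k=1/\delta$, we conclude that
$$\mathbb E\big[\hat f_R(0)^2\big]\le\mathbb E\Phi_R\le\exp\Big(\frac{5\gamma^2}{L^2\delta}\Big)=\exp\Big(\frac5{AL}\Big).$$
Hence (1) is less than $1/100$. ∎

### 3.2 From Records to Elections

Our reductions share the following setup. Assume $(*)$, and set
$$b=\min\Big\{\max\{1,\lfloor\log_2(m-1)\rfloor\},\ \Big\lfloor\frac n{C\ell^2}\Big\rfloor\Big\},\qquad\gamma=\max\Big\{128\varepsilon,\ \sqrt{\frac{C\ell^2b}n}\Big\},\qquad\eta=\frac\gamma{64}.$$
Then $b\ge1$, $\gamma\le1$, and
$$n\ge C\ell^2b/\gamma^2,\qquad\ell^2b/\gamma^2=\Omega(\mu).\tag{4}$$
To see the last bound, note that if $b$ or $\gamma$ equals its second argument, then $\ell^2b/\gamma^2\ge n/(2C)$. Otherwise $b=\Omega(\log m)$ and $\gamma=128\varepsilon$.

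A reduction specifies an even $L\le\ell/4$ with $L=\Omega(\ell)$, a number $K\le\ell$ of *communities*, and a real $\lambda\in(0,\ell]$. Let $n_0$ be the largest multiple of $8L$ with $\lambda n_0<n$. By (4),
$$\lambda n_0\ge n-2\ell^2\ge(1-\eta/4)\,n.\tag{5}$$

Each community has $n_0$ *record voters*, each described by her own record, and possibly some further voters with fixed ballots. All remaining voters are *fillers*, who cast the ballot $\{p_0\}$ in every round. The outcome to be verified is $\mathbf o=(p_0,\dots,p_0)$. A group containing a filler has $r_X\ge\ell$, so its load is below $n$.

In the *null experiment*, all records are drawn from $D_{\rm null}$. In the *planted experiment*, one uniformly chosen community instead draws its records from $D_x$, for a uniform $x$.

A record *excludes* the pairs $(t_j,v)\in B\times V$ with $\langle a_j,v\rangle\ne\sigma_j$. It *accepts* a set $Y\subseteq B\times V$ if it excludes no pair of $Y$. Call $Y$ *admissible* if it has at most one pair per slot, or if $b=1$. For an admissible $Y$ with $Y_j=Y\cap(B_j\times V)$, a uniform record accepts $Y$ with probability
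$$\prod_{j=1}^4\Big(1-\frac{|Y_j|}{2L}\Big)\le\Big(1-\frac{|Y|}{8L}\Big)^4,\tag{6}$$
where the inequality is AM–GM. A record from $D_x$ accepts $Y_x=\{(t,x_t):t\in B\}$ with probability $(1+\gamma)/16=1/16+4\eta$.

The null experiment is *typical* if, for every community and every admissible $Y$, the fraction of records accepting $Y$ is within $\eta$ of its expectation. The planted experiment is *typical* if at least $(1/16+3\eta)n_0$ records of the chosen community accept $Y_x$.

**Lemma 3.2.** *Suppose that a reduction has the following properties.*

*(a) In a typical null experiment, every eligible group without fillers has load at most $\lambda n_0$.*

*(b) In a typical planted experiment, some eligible group has load at least $(1+\eta)\lambda n_0$.*

*Then the acceptance probability of an $\varepsilon$-verifier in the null experiment exceeds that in the planted experiment by more than $1/10$. If, in addition, each ballot is determined by at most one query to a record, then the verifier reads $\Omega(K\mu)$ ballots.*

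*Proof.* There are at most $2^{8Lb}\le 2^{2\ell b}$ admissible sets. By (4) and (5), $n_0\ge n/(2\ell)\ge C\ell b/(2\gamma^2)$. Hoeffding's inequality shows that each experiment is atypical with probability at most
$$2\ell\cdot2^{2\ell b}\exp(-2\eta^2n_0)\le1/100$$
for large $C$. A typical null experiment has $\rho_X<1$. By (5), a typical planted experiment has
$$\rho_X\ge(1+\eta)(1-\eta/4)\ge1+\eta/2\ge1+\varepsilon.$$
This proves the first claim.

Now let the verifier read at most $Q$ ballots. To solve the hidden parity problem, assign the given records to a uniformly random community, generate all other records from $D_{\rm null}$, and run the verifier. In the null case its view is independent of the chosen community. So we make at most $Q/K$ queries in expectation. Lemma 3.1 and (4) give $Q/K>cL^2b/\gamma^2=\Omega(\mu)$. ∎

### 3.3 The Lower Bounds

We begin with the weak axioms.

**Theorem 3.3.** *Assume $(*)$ and $m\ge3$. For each $X\in\{$w-JR, w-PJR, w-EJR$\}$, every $\varepsilon$-verifier for X reads $\Omega(\ell\mu)$ ballots and polls $\Omega(\mu)$ voters. This holds even if all ballots are non-empty.*

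*Proof.* Set $L=2\lfloor\ell/10\rfloor$, $K=\lfloor\ell/16\rfloor$ and $\lambda=\ell(1/16+\eta)$. Communities consist of record voters only. They fit into the electorate because $Kn_0\le\lambda n_0<n$.

Identify $V$ with a subset of $P\setminus\{p_0\}$, and the slots with $4L$ of the rounds. In slot $t$, a record voter approves those $v\in V$ for which her record does not exclude $(t,v)$. This is all of $V$ or half of it.

At least $\ell/5$ rounds remain. Assign distinct strings over $V$, indexed by these rounds, to the communities. In each such round, a voter approves only the corresponding letter of her community's string.

An eligible group without fillers lies in one community and has $r_X=0$. Choosing a commonly approved candidate in each slot gives an admissible set of size $4L$ that all its members accept. By (6), in a typical null experiment its load is at most $\ell(1/16+\eta)n_0=\lambda n_0$.

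In a typical planted experiment, the voters of the chosen community who accept $Y_x$ form an eligible group. Its load is at least $\ell(1/16+3\eta)n_0\ge(1+\eta)\lambda n_0$.

Lemma 3.2 gives the bound on ballots. The bound on voters follows because each voter has $\ell$ ballots. ∎

For the stronger axioms, a group may gain members by giving up some rounds, or by drawing on several communities. We will rule out the first possibility by adding voters with fixed ballots. For the second we use the following lemma, proved in the appendix.

**Lemma 3.4.** *For all large $\ell$, there are an even $L=\Omega(\ell)$ and sets $T_1,\dots,T_{L/2}\subseteq[\ell]$ of size at least $8L$ such that any $h\ge2$ of them have at most $L/h$ common elements.*

**Theorem 3.5.** *Assume $(*)$ and $m\ge2$, and allow empty ballots. For each $X\in\{$JR, PJR, EJR$\}$, every $\varepsilon$-verifier for X reads $\Omega(\ell\mu)$ ballots and polls $\Omega(\mu)$ voters.*

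*Proof.* Take $L$ and the sets $T_\kappa$ from Lemma 3.4. Let $K=L/2$ and $\lambda=L(3+8\eta)$. Besides its record voters, each community contains two kinds of *helpers*:

- $3n_0/16$ voters who exclude no pair;
- for each slot $t$ and bit $\sigma$, exactly $n_0/(8L)$ voters who exclude the pairs $(t,v)$ in which the first bit of $v$ differs from $\sigma$.

Both numbers are integers because $L$ is even. A community has at most $3n_0$ voters, and $3Kn_0\le\lambda n_0<n$.

The voters of community $\kappa$ cast the following ballots.

- If $m\ge3$, identify $V$ with a subset of $P\setminus\{p_0\}$, and the slots with $4L$ rounds of $T_\kappa$. In slot $t$, a voter approves $v\in V$ unless she excludes $(t,v)$.
- If $m=2$, then $b=1$ and $P=\{p_0,p_1\}$. Identify the $8L$ pairs with rounds of $T_\kappa$. In round $(t,v)$, a voter casts $\varnothing$ if she excludes $(t,v)$, and $\{p_1\}$ otherwise.

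Their ballots in all other rounds are empty. Every group without fillers has $r_X=0$.

Consider a typical null experiment and a group $S$ without fillers. If $S$ meets $h\ge2$ communities, then $\beta(S)\le L/h$ and $|S|\le3hn_0$. Its load is then at most $3Ln_0\le\lambda n_0$.

Otherwise, $S$ lies in one community. Its agreement rounds give an admissible set $Y$ of size $\beta(S)$ that all its members accept. Write $|Y|=8L\varphi$ with $\varphi\in[0,1]$. Exactly $(1-\varphi)n_0$ helpers of the second kind accept $Y$. By (6),
$$\beta(S)|S|\le8Ln_0\big(g(\varphi)+\eta\big),\qquad\text{where}\quad g(\varphi)=\varphi\Big(\frac3{16}+(1-\varphi)+(1-\varphi)^4\Big).$$
On $[0,1]$ we have
$$g'(\varphi)=\frac3{16}+1-2\varphi+(1-\varphi)^3(1-5\varphi),$$
$$g''(\varphi)=-2+(1-\varphi)^2(20\varphi-8)\le-2+\frac{16}{25}<0.$$
Since $g'(1/2)=0$, the maximum of $g$ is $g(1/2)=3/8$. So the load of $S$ is at most $L(3+8\eta)n_0=\lambda n_0$.

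In a typical planted experiment, at least $(3/16+1/2+1/16+3\eta)n_0$ voters of the chosen community accept $Y_x$. They agree in at least $4L$ rounds. Their load is therefore at least $L(3+12\eta)n_0$, which is at least $(1+\eta)\lambda n_0$ because $\eta\le1/8$. Lemma 3.2 gives the bound on ballots, and the bound on voters follows as before. ∎

## 4 A Matching Verifier

A *test of level $u$*, for $0\le u\le\ell$, specifies a non-empty set $T\subseteq[\ell]$ and candidates $(o'_t)_{t\in T}$. For (w-)PJR it also specifies a set $U$ of $u$ rounds. For (w-)JR we allow only $u=0$, and for the weak axioms only $T=[\ell]$.

A voter *passes* the test if she approves $o'_t$ in each round $t\in T$ and is satisfied by $\mathbf o$ in at most $u$ rounds. For (w-)PJR, these rounds must also lie in $U$. The *threshold* of the test is $\theta=(u+1)/|T|$. Its *score* is the fraction of voters who pass, divided by $\theta$.

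The largest score equals $\rho_X$. Indeed, the voters who pass a test, if there are any, form an eligible group with $\beta\ge|T|$ and $r_X\le u$. Conversely, all members of an eligible group $S$ of positive load pass a common test with $|T|=\beta(S)$ and $u=r_X(S)$.

**Lemma 4.1.** *Let $0<\varepsilon\le1$ and $H\ge2$. Suppose that, on a class of elections, the largest score is always attained within a family of tests that depends only on $P$, $\ell$ and $\mathbf o$, and has at most $H^{u+1}$ tests of each level $u$. Then this class has a non-adaptive $\varepsilon$-verifier that polls $O(\ell\log H/\varepsilon^2)$ voters.*

*Proof.* Draw $q=\lceil64\ell\ln(2H)/\varepsilon^2\rceil$ voters independently and uniformly, and read all their ballots. Reject if some test in the family is passed by at least $(1+\varepsilon/2)\theta q$ of them. Recall that $\theta\ge(u+1)/\ell$.

If $\rho_X<1$, the Chernoff bound shows that a given test of level $u$ causes rejection with probability at most $\exp(-\varepsilon^2\theta q/12)\le(2H)^{-5(u+1)}$. These probabilities sum to less than $1/3$.

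If $\rho_X\ge1+\varepsilon$, some test in the family is passed by a fraction $\pi\ge(1+\varepsilon)\theta$ of all voters. Since $(1+\varepsilon/2)\theta\le(1-\varepsilon/4)\pi$, we accept with probability at most $\exp(-\varepsilon^2\pi q/32)\le(2H)^{-2}<1/3$. ∎

**Theorem 4.2.** *For each of the six axioms and $0<\varepsilon\le1$, there is a non-adaptive $\varepsilon$-verifier that polls $O(\mu)$ voters and reads $O(\ell\mu)$ ballots.*

*Proof.* Each level has at most $(m+1)^\ell2^\ell$ tests. Apply Lemma 4.1 with $H=(2m+2)^\ell$, or read the entire election if that is cheaper. ∎

This verifier may take exponential time. It shows that Theorems 3.3 and 3.5 are tight in $n$, $m$, $\ell$ and $\varepsilon$ simultaneously.

**Remark 4.3.** Consider a multiwinner election and a committee $W$ of size $k$. Let a test of level $u$ require a voter to approve $u+1$ specified candidates and at most $u$ members of $W$. For PJR these members must lie in a specified $u$-subset of $W$, and for JR we take $u=0$. The axiom fails exactly when some test is passed by a fraction of at least $\theta=(u+1)/k$ of the voters. There are at most $m^{2(u+1)}$ tests of level $u$. So the proof of Lemma 4.1 detects violations by a factor of $1+\varepsilon$ from $O(k\log m/\varepsilon^2)$ voters.

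## 5 Results for $|P|=2$ and Non-Empty Ballots

For two candidates, Elkind et al. (2025) verify w-JR by counting the voters who approve only the loser in every round. They do the same for JR when ballots are non-empty. In our model, this idea extends to further axioms.

**Proposition 5.1.** *Let $m=2$ and $0<\varepsilon\le1$.*

*(i) Polling $O(\ell/\varepsilon^2)$ voters suffices for w-JR, and also for JR if all ballots are non-empty.*

*(ii) Polling $O(\ell\log(2\ell)/\varepsilon^2)$ voters suffices for w-PJR and w-EJR, and also for PJR if all ballots are non-empty.*

*Proof.* We apply Lemma 4.1. For the weak axioms, nobody passes a test of level $u$ unless $\mathbf o'$ coincides with $\mathbf o$ in at most $u$ rounds. This leaves at most $(\ell+1)^u$ choices of $\mathbf o'$ and at most $\ell^u$ choices of $U$. For w-JR it leaves a single test.

Now suppose that ballots are non-empty. A voter satisfied only in rounds of $U$ approves the loser in every round outside $U$. So for PJR we may assume that $T$ contains all rounds outside $U$, with $o'_t\ne o_t$ in each of them. This leaves at most $(3\ell)^u$ tests of level $u$, and a single test for JR. ∎

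In particular, w-EJR with two candidates needs few voters, although it is coNP-complete to verify (Elkind et al. 2025). In the remaining cases, non-empty ballots do not reduce the number of voters needed. The proof is in the appendix.

**Theorem 5.2.** *Assume $(*)$, and let $\ell$ be divisible by 16. Suppose that $m\ge3$ and $X\in\{$JR, PJR, EJR$\}$, or that $m=2$ and $X=$ EJR. Then every $\varepsilon$-verifier for X polls $\Omega(\mu)$ voters, even if all ballots are non-empty.*

## 6 Monotonic Preferences

An election is *monotonic* if $s_{i,t}\subseteq s_{i,t+1}$ for all $i\in N$ and $t<\ell$. Elkind et al. (2025) observed that, in such an election, a group that first agrees in round $t$ agrees on one fixed candidate in all rounds $t,\dots,\ell$.

**Proposition 6.1.** *For monotonic elections and $0<\varepsilon\le1$, each of the six axioms has an $\varepsilon$-verifier that polls $O(\ell\log(m\ell)/\varepsilon^2)$ voters.*

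*Proof.* It suffices to use tests in which $T=\{t,\dots,\ell\}$ and $\mathbf o'$ is constant on $T$. There are at most $m\ell\cdot\ell^u$ of them at level $u$. Apply Lemma 4.1 with $H=m\ell$. ∎

Propositions 5.1 and 6.1 are optimal up to their logarithmic factors.

**Proposition 6.2.** *Let $\ell\ge2$, $0<\varepsilon\le1/2$ and $n\ge C\ell/\varepsilon^2$. For each of the six axioms, every $\varepsilon$-verifier polls $\Omega(\ell/\varepsilon^2)$ voters. This holds for every $m\ge2$, even if each voter approves the same single candidate in all rounds.*

*Proof.* Let $\mathbf o=(p_0,\dots,p_0)$. Each voter independently approves $p_1$ with probability $\pi$, and $p_0$ otherwise. If $G$ voters approve $p_1$, the largest load of a group among them is $\ell G$. All other groups have load below $n$.

By Chebyshev's inequality, each of the following holds with probability at least $0.99$: if $\pi=(1-\varepsilon)/\ell$ then $\rho_X<1$, and if $\pi=(1+2\varepsilon)/\ell$ then $\rho_X\ge1+\varepsilon$. Each polled voter contributes $O(\varepsilon^2/\ell)$ to the Kullback–Leibler divergence between the two transcripts. Pinsker's inequality gives the claim. ∎

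## 7 Conclusion

Under $(*)$, we have determined up to a constant factor how many ballots are needed to verify the temporal representation axioms, with at least three candidates in the case of the weak ones. In large electorates the answer is cubic in the number of rounds, and reading the complete preferences of random voters is optimal.

Several questions remain. Our main lower bounds require a small gap $\varepsilon$, and gross violations may be cheaper to detect. For the cases in Sections 5 and 6 we counted voters, and the optimal number of ballots is open. One could also charge separately for each candidate on a ballot, and ask whether this costs a further factor of $m$.

## Appendix

### A Omitted Proofs from Section 3

**Proof of Lemma 3.4.** Let $\pi=1/500$ and $L=2\lfloor\pi\ell/32\rfloor$. For large $\ell$ we have $\pi\ell/20\le L\le\pi\ell/16$. Put each round into each set independently with probability $\pi$. By the Chernoff bound, with probability $1-o(1)$ all sets have size at least $\pi\ell/2\ge8L$.

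Fix $h\ge2$ of the sets, and let $d=\lfloor L/h\rfloor+1>L/h$. They share at least $d$ rounds with probability at most
$$\binom\ell d\pi^{hd}\le\Big(\frac{\mathrm e\,\ell h\pi^h}L\Big)^d\le\big(55h\pi^{h-1}\big)^d\le2^{-hd}\le2^{-L}.$$
Here $55h\pi^{h-1}\le2^{-h}$ holds for $h=2$, and for larger $h$ by induction. There are at most $2^{L/2}$ subfamilies, so a union bound completes the proof. ∎

### B Omitted Proofs from Section 5

**Proof of Theorem 5.2.** We use a single community from the proof of Theorem 3.5, occupying all $\ell$ rounds. Thus $K=1$.

If $m\ge3$, take $L=\ell/4$ and $\lambda=L(3+8\eta)$. No ballot is empty, and conditions (a) and (b) of Lemma 3.2 hold by the same calculation as before.

If $m=2$, take $L=\ell/8$ and $\lambda=L(3+8\eta)/5$. Replace each empty ballot by $\{p_0\}$, so that every record voter has satisfaction 4. Each helper of the second kind now approves $p_0$ in one round; add $p_0$ to her ballots in the next three rounds, cyclically. Add $p_0$ to four cyclically consecutive ballots of each helper of the first kind, using each starting round for at most $n_0/\ell$ of them. Every group without fillers now has $r_{\rm EJR}=4$.

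In a typical null experiment, the number of community members who approve $p_0$ in a given round is at most
$$\Big(\frac8\ell+\frac1{2L}+\eta\Big)n_0\le \frac{n_0}4.$$
So a group without fillers that agrees on $p_0$ in some round has load at most $\ell n_0/20\le\lambda n_0$. Every other group without fillers agrees only on $p_1$, whose approvals are unchanged. The earlier bound on its load therefore applies, divided by 5. The lower bound on the load of the planted group is also divided by 5. Hence (a) and (b) hold.

In both cases, the community fits into the electorate because $3n_0\le\lambda n_0<n$. Finally, permute the voters uniformly at random.

Suppose that a verifier polls at most $q$ voters. In the null experiment it polls at most $qn_0/n<q/\lambda$ record voters in expectation. Each record can be read completely with $4L$ queries. We thus obtain an algorithm for the hidden parity problem that makes at most $4Lq/\lambda\le7q$ queries in expectation in the null case. The first claim of Lemma 3.2, together with Lemma 3.1 and (4), gives $7q>cL^2b/\gamma^2=\Omega(\mu)$. ∎
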